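# The Effective Depth of a Random ReLU Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jeon, Zhu, and Van Roy bounded the data needed to learn a random ReLU network of width $N$ and depth $K$ in terms of its parameter count. We determine how far this bound can be improved when the weights are Gaussian. Writing $L=\ln(1/\epsilon)$, we prove that the sample complexity at tolerance $\epsilon$ is, up to absolute constants,
$$\frac{N^2L}{\epsilon}\sum_{k\le \min\{K,L\}}\min\Big\{1,\frac{\sqrt L}{k}\Big\}.$$
This holds for tolerances from inverse polynomial to stretched exponential in $N$, and for all depths up to a constant multiple of $NL$. Linear dependence on depth is therefore necessary up to depth $\sqrt L$, while depth beyond $L$ costs nothing further. We also show that any analysis which compresses the layers separately must pay for all $K$ of them.

## 1 Introduction

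A familiar rule of thumb says that learning takes about one sample per parameter. Each layer of a width-$N$ network adds $N^2$ parameters, so by this rule a teacher that is twice as deep should need twice as much data. Does every layer of a typical teacher really have to be learned?

Jeon et al. (2022) gave this question a precise form. They showed that the regret and sample complexity of an optimal Bayesian agent are governed by a rate-distortion function. For ReLU networks with independent weights, they bounded that function by order $KN^2\ln(1/\epsilon)$, saving a factor of depth over bounds based on VC dimension. Jeon and Van Roy (2024) develop the framework further. We know of no earlier result that determines whether the remaining factor of depth is needed.

Existing lower bounds mostly concern the hardest networks in a class. Those of Bartlett et al. (2019), Yang and Honorio (2020), and Golestaneh et al. (2024) use specially constructed weights, and do not apply to a draw from a Gaussian prior. Among Bayesian analyses, Cui et al. (2023) study fixed depth with a sample size proportional to the width. Nagayasu and Watanabe (2023) bound the large-sample free energy of a fixed teacher by its parameter count.

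Work on initialization suggests that parameter counting could be pessimistic. The angle between two inputs shrinks like $1/k$ after $k$ random ReLU layers (Hayou et al., 2019). Finite-width versions of this effect appear in Jakub and Nica (2023) and in Matzberger and Prochno (2026), who study the recovery of an input when the weights are known. Luther and Seung (2019) observed that most deep neurons are consequently on for almost all inputs or off for almost all inputs. These works do not quantify the information needed to learn the network.

In this paper, **we establish matching upper and lower bounds on the rate-distortion function, sample complexity, and regret of deep Gaussian ReLU networks.** Let $L=\ln(1/\epsilon)$ and define the *effective depth*
$$K_{\rm eff}(L)=\sum_{1\le k\le\min\{K,L\}}\min\{1,\sqrt L/k\}.$$
For $C\ln N\le L\le N^{1/8}$, the rate-distortion function has order $N^2LK_{\rm eff}(L)$, until the network is so deep that its output vanishes.

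| Depth | Order of the rate-distortion function |
|---|---|
| $2\le K\le\sqrt L$ | $N^2LK$ |
| $\sqrt L\le K\le L$ | $N^2L^{3/2}\ln(eK/\sqrt L)$ |
| $L\le K\le cNL$ | $N^2L^{3/2}\ln L$ |
| $K\ge25NL$ | $0$ |

Thus **parameter counting gives the correct order exactly when $K=O(\sqrt L)$.** We also prove that **the layer-by-layer proxies of Jeon et al. require order $KN^2L$ nats throughout the first three rows.** Their bound is the best that their method can give, and improving it requires coding layers jointly.

The formula has a simple explanation. An agent with tolerance $\epsilon$ must account for fluctuations of about $\sqrt L$ standard deviations. At layer $k$, such fluctuations switch a fraction $\min\{1,\sqrt L/k\}$ of the neurons, and each neuron that switches costs order $NL$ nats. At depths polynomial in $L$, the representations become nearly low-dimensional, and the cost of all remaining layers is summable.

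## 2 Environment and Error

### 2.1 Environment

The environment $\mathcal E$ consists of matrices $A_1,\dots,A_{K-1}\in\mathbb R^{N\times N}$ and $A_K\in\mathbb R^{1\times N}$, with $K\ge2$ and independent $\mathcal N(0,2/N)$ entries. Let
$$u_0(x)=x,\qquad z_k(x)=A_ku_{k-1}(x),\qquad u_k(x)=\mathrm{ReLU}(z_k(x)),\qquad f(x)=z_K(x).$$
A data pair is $X\sim\mathcal N(0,I_N)$ and $Y=f(X)+W$, where $W\sim\mathcal N(0,\sigma^2)$ and $\mathcal E,X,W$ are independent.

This is the scaling of He et al. (2015), under which $\mathbb E[f(X)^2]=2$ at every depth. Jeon et al. use variance $1/N$, which is equivalent to replacing $\sigma^2$ by $2^K\sigma^2$. We return to their scaling in Section 6.

We write $a_{k,i}$ for the $i$th row of $A_k$, viewed as a column vector. The *gate* of hidden neuron $(k,i)$ at $x$ is $\mathbf 1\{z_{k,i}(x)>0\}$, and $D_k(x)$ is the diagonal matrix of gates in layer $k$. For $0\le j\le k<K$, let
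$$J_{k,j}(x)=D_k(x)A_k\cdots D_{j+1}(x)A_{j+1},\qquad J_{k,k}=I,\qquad g(x)=(A_KJ_{K-1,0}(x))^\top.$$
Then $f(x)=g(x)^\top x$, and the gradient $g(x)$ depends on $x$ only through the gates.

### 2.2 Regret, Sample Complexity, and Rate-Distortion

An agent observes data pairs sequentially and predicts each output from its input and the preceding pairs. Its error is the KL-divergence $\mathbf d_{\rm KL}(\mathcal N(f(X),\sigma^2)\,\|\,P)$, where $P$ is its prediction. The *regret* $\mathcal R(T)$ is the smallest expected cumulative error over $T$ steps. The *sample complexity* is $T_\epsilon=\min\{T\ge1:\mathcal R(T)\le\epsilon T\}$.

A *proxy* is a random variable $\tilde{\mathcal E}$ that is independent of $(X,Y)$ given $\mathcal E$. Its *rate* is $\mathbb I(\mathcal E;\tilde{\mathcal E})$, and its *distortion* is
$$\mathbb I(Y;\mathcal E\mid\tilde{\mathcal E},X)=\mathbb E\big[\mathbf d_{\rm KL}\big(\mathcal N(f(X),\sigma^2)\,\|\,\mathbb P(Y\in\cdot\mid\tilde{\mathcal E},X)\big)\big].$$
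The *rate-distortion function* $\mathbb H_\epsilon(\mathcal E)$ is the infimum of the rate over proxies with distortion at most $\epsilon$. The following is the only result of Jeon et al. that our proofs use.

**Theorem 1 (rate-distortion bounds; Jeon et al., 2022).** *For all $T\ge1$ and $\epsilon>0$,*
$$\min\{\mathbb H_\epsilon(\mathcal E),\epsilon T\}\le\mathcal R(T)\le\mathbb H_\epsilon(\mathcal E)+\epsilon T,\qquad \frac{\mathbb H_\epsilon(\mathcal E)}{\epsilon}\le T_\epsilon\le\frac{2\mathbb H_{\epsilon/2}(\mathcal E)}{\epsilon}+1.$$

### 2.3 Conventions

The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripted constants are fixed. Norms are Euclidean or operator norms, and $s_r$ denotes the $r$th largest singular value. Throughout, $N$ exceeds a sufficiently large absolute constant, $L=\ln(1/\epsilon)$, and
$$\ln N\le L\le N^{1/8},\qquad \epsilon\le\sigma^2\le\epsilon^{-1/2}.\tag{1}$$

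### 2.4 Connections to Pointwise Accuracy

Polynomial changes in $\epsilon$ affect our bounds only by constants, so a coarse link between distortion and accuracy suffices.

**Lemma 2 (distortion and accuracy).**

1. *If a proxy determines a function $\hat f$ with $\mathbb P(|\hat f(X)-f(X)|>\epsilon)\le\epsilon^2$, then its distortion is at most $\epsilon$.*
2. *If a proxy has distortion at most $\epsilon$, then it determines a function $\hat f$ with $\mathbb P(|\hat f(X)-f(X)|>\epsilon^{1/8})\le C\epsilon^{1/8}$.*

**Proof.** For part 1, let $B$ indicate the event $|\hat f(X)-f(X)|>\epsilon$, and let $p=\mathbb P(B=1)$. With $\mathbf h$ denoting differential entropy,
$$\begin{aligned}\mathbb I(Y;\mathcal E\mid\tilde{\mathcal E},X)&\le\mathbb H(B)+\mathbf h(Y\mid\tilde{\mathcal E},X,B)-\mathbf h(W)\\&\overset{(a)}\le\mathbb H(B)+\frac{\epsilon^2}{2\sigma^2}+\frac p2\ln\Big(1+\frac2{p\sigma^2}\Big)\le\frac\epsilon2+C\epsilon^2L\le\epsilon,\end{aligned}$$
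where $(a)$ applies the Gaussian maximum entropy bound to $Y-\hat f(X)$ given $B=0$ and to $Y$ given $B=1$.

For part 2, let $\hat f(X)$ be the median of $\mathbb P(Y\in\cdot\mid\tilde{\mathcal E},X)$, and let $\Phi$ be the standard normal distribution function. Pinsker's inequality gives
$$\mathbb E\big|\Phi\big((\hat f(X)-f(X))/\sigma\big)-1/2\big|\le\sqrt{\epsilon/2}.$$
Since $\sigma\le\epsilon^{-1/4}$, the integrand is at least $c\epsilon^{3/8}$ when $|\hat f(X)-f(X)|>\epsilon^{1/8}$. Markov's inequality gives the result. ∎

## 3 Propagation Through a Random Network

This section collects the estimates on lengths, angles, and Jacobians that both bounds use. The underlying phenomena are known: see Hanin and Nica (2020) for lengths, the works cited above for angles, and Newman (1986) for volumes under Gaussian matrix products. Appendix A proves the quantitative forms stated here.

Call $\lambda\in(0,1)$ *admissible* if
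$$NK\le1/\lambda,\qquad K\le c_0N\ln(1/\lambda),\qquad \ln(1/\lambda)\le\sqrt N,$$
where $c_0$ is a small absolute constant. For such $\lambda$, the quantity $e^{-cN}$ is smaller than any fixed power of $\lambda$.

**Lemma 3 (stability).** *Let $\lambda$ be admissible, and fix $x\ne0$ and $x'$. With probability at least $1-\lambda^{100}$, every $\|A_k\|$ is at most $4$, and for all $0\le j\le k<K$ and $i\le N$,*
$$\lambda\le\frac{\|u_k(x)\|}{\|x\|}\le\frac1\lambda,\qquad\lambda\le\|J_{k,j}(x)e_i\|\le\frac1\lambda,\qquad\|u_k(x)-u_k(x')\|\le\frac{\|x-x'\|}\lambda.$$

We will often pair this lemma with an anticoncentration bound. Condition on $x$, on the layers before $k$, and on the rows of $A_k$ other than the $i$th. If $\|u_{k-1}(x)\|\ge\lambda\sqrt N/2$, then $z_{k,i}(x)$ is Gaussian with density at most $1/\lambda$. Under this conditioning,
$$\mathbb P(|z_{k,i}(x)|\le t)\le2t/\lambda.\tag{2}$$

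For nonzero vectors, let $\chi(u,v)=\big\|u/\|u\|-v/\|v\|\big\|$. Expanding squares gives
$$\|u-v\|^2=(\|u\|-\|v\|)^2+\|u\|\|v\|\chi(u,v)^2.\tag{3}$$

**Lemma 4 (angles).** *Let $\chi_k=\chi(u_k(x),u_k(x'))$ for $0\le k<K$.*

1. *For fixed nonzero $x,x'$, there is an event $G$ of probability at least $1-Ke^{-cN}$ on which all $\chi_k$ are defined, such that for $1\le q\le\sqrt N/2$,*
$$\mathbb E[\chi_k^{2q};G]^{1/(2q)}\le C\Big(\frac1{k+1}+\frac qN\Big).$$
2. *If $x,x'$ are independent standard Gaussian vectors, then with probability at least $1-\epsilon$, we have $\chi_k\ge1/(k+2)$ for all $k\le\min\{L,K-1\}$.*

**Lemma 5 (Jacobian spectrum).** *Fix $x\ne0$.*

1. *For $k<K$, we have $s_{\lceil N/8\rceil}(J_{k,0}(x))\ge10^{-k}$ with probability at least $1-ke^{-cN}$.*
2. *For $1\le r\le N$, $\delta>0$, and $j+\ell<K$,*
$$\mathbb P\big(s_r(J_{j+\ell,j}(x))>\delta\big)\le\big(N\delta^{-2}e^{-\ell(r-1)/(2N)}\big)^r.$$

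## 4 Lower Bounding the Rate via Gradient Jumps

When a single gate switches, the jump in the gradient reveals the direction of that neuron's boundary. This observation underlies methods for extracting networks by queries (Rolnick and Kording, 2020; Carlini et al., 2020). We apply it to an arbitrary proxy, which is only approximately correct and only on most inputs. Conditioning on earlier layers will let us add up the information revealed about different neurons.

We first show that enough neurons switch.

**Lemma 6 (switching probability).** *Let $m\ge1$, let $v_0,\dots,v_m$ be unit vectors at pairwise distance at least $\delta$, and let $\gamma$ be a standard Gaussian vector. The numbers $\gamma^\top v_a$ take both signs with probability at least $c\min\{1,\delta\sqrt{\ln(m+1)}\}$.*

**Proof.** If some $v_a^\top v_0\le0$, the probability is at least $1/2$. Otherwise, let $w_a=v_a/(v_a^\top v_0)-v_0$. These vectors are orthogonal to $v_0$, and by (3) they are $\delta$-separated. Let $M=\max_a\gamma^\top w_a$, which is nonnegative because $w_0=0$. Sudakov's inequality states that $\mathbb EM\ge c\delta\sqrt{\ln(m+1)}$. Moreover,
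$$\mathrm{Var}(M)\overset{(a)}\le\max_a\|w_a\|^2\overset{(b)}\le2\pi(\mathbb EM)^2,$$
where $(a)$ is the Gaussian Poincaré inequality and $(b)$ follows from $M\ge\mathrm{ReLU}(\gamma^\top w_a)$. The Paley–Zygmund inequality gives $\mathbb P(M\ge\mathbb EM/2)\ge c$. Finally, $\gamma^\top v_0$ is standard normal and independent of $M$, and both signs occur when $-M<\gamma^\top v_0<0$. ∎

We use a standard form of Fano's inequality. If $Z$ determines a set $\mathcal C(Z)$ that always has measure at most $\eta$ under the law of $V$, then data processing applied to the event $V\in\mathcal C(Z)$ gives
$$\mathbb I(V;Z)\ge\mathbb P(V\in\mathcal C(Z))\ln(1/\eta)-\ln2.\tag{4}$$

**Theorem 7 (rate-distortion lower bound).** *Under (1), if $L\ge C\ln N$ and $K\le cNL$, then*
$$\mathbb H_\epsilon(\mathcal E)\ge cN^2LK_{\rm eff}(L).$$

**Proof.** Fix a proxy with distortion at most $\epsilon$, and take $\hat f$ from part 2 of Lemma 2. Set
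$$\lambda=\epsilon^{1/1000},\qquad r=\lceil N/8\rceil,\qquad k_0=\min\{K-1,\lfloor L/3000\rfloor\}.$$
The hypotheses make $\lambda$ admissible. Also, $10^{-k_0}\ge\lambda$ and $\epsilon^{1/8}=\lambda^{125}$.

*Step 1: probes.* Let $m=\lceil1/\lambda\rceil$, $n=\lceil\lambda^{-20}\rceil$, and $\tau=\lambda^{32}$. Draw independent standard Gaussian vectors $X^0,\dots,X^m$, independently of $(\mathcal E,\tilde{\mathcal E})$. The *probes* are
$$x_{a,t}=X^0\cos\frac{\pi t}{2n}+X^a\sin\frac{\pi t}{2n},\qquad1\le a\le m,\quad0\le t\le n.$$
There are at most $\lambda^{-22}$ probes, and each is standard Gaussian. We call $x_{a,t}$ and $x_{a,t+1}$ *consecutive*. By a union bound, the following hold except with probability $\lambda^{70}$.

- Every probe has norm in $[\sqrt N/2,2\sqrt N]$. In particular, consecutive probes are within $\lambda^{19}$ of each other.
- The conclusion of Lemma 3 holds whenever $x$ is a probe and $x'$ is the next probe or one of the points $x+\tau e_j$.
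- For all $k\le k_0$ and all probes $x$, we have $s_r(J_{k-1,0}(x))\ge\lambda$, by Lemma 5.
- For all $k\le k_0$, the directions of $u_{k-1}(X^0),\dots,u_{k-1}(X^m)$ are $1/(k+1)$-separated, by Lemma 4.

Let $\beta_{k,i}(x)=A_KJ_{K-1,k}(x)e_i$. We require four more properties at every probe $x$.

- **(P1)** At most one hidden neuron has $|z_{k,i}(x)|\le\lambda^{17}$.
- **(P2)** Every hidden neuron has $|z_{k,i}(x)|>\lambda^{30}$.
- **(P3)** Every hidden neuron has $|\beta_{k,i}(x)|\ge\lambda^{30}$.
- **(P4)** We have $|\hat f-f|\le\lambda^{125}$ at $x$ and at every $x+\tau e_j$.

We bound the probability that each fails while the first list holds. There are at most $1/\lambda$ hidden neurons. Applying (2) to two neurons in the order of their layers, (P1) fails with probability at most $\lambda^{-24}(2\lambda^{16})^2$. Likewise, (P2) fails with probability at most $\lambda^{-23}\cdot2\lambda^{29}$. Given the hidden layers, $\beta_{k,i}(x)$ is Gaussian with variance at least $2\lambda^2/N$, so (P3) fails with probability at most $\lambda^{-23}\lambda^{28}$.

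For (P4), the density of $x+\tau e_j$ relative to that of $x$ has second moment $e^{\tau^2}$. By Lemma 2 and Cauchy–Schwarz, (P4) fails with probability at most $C\lambda^{-23}\lambda^{62}$. Hence the event $\Omega$ on which both lists hold has probability at least $1-\lambda$.

*Step 2: the proxy reveals gradients.* Define
$$\hat g(x)_j=\frac{\hat f(x+\tau e_j)-\hat f(x)}\tau.$$
On $\Omega$, moving from a probe $x$ to $x+\tau e_j$ changes each preactivation by at most $4\lambda^{31}$. By (P2), no gate changes. Therefore (P4) gives
$$\|\hat g(x)-g(x)\|\le2\sqrt N\lambda^{93}\le\lambda^{92}.\tag{5}$$

*Step 3: gates switch one at a time.* Fix $k\le k_0$ and $i\le N$. Let $\mathcal F_k=(A_1,\dots,A_{k-1},X^0,\dots,X^m)$, which is independent of $A_k$. Apply Lemma 6 conditionally on $\mathcal F_k$, noting that $\ln(m+1)\ge L/1000$. With probability at least
$$c\min\{1,\sqrt L/k\}-\lambda\ \ge\ \tfrac c2\min\{1,\sqrt L/k\},\tag{6}$$
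the event $\Omega$ holds and gate $(k,i)$ differs between $X^0$ and some $X^a$. The inequality in (6) uses $k\le L$.

On this event, gate $(k,i)$ differs between some consecutive probes $x,x'$. Any neuron whose gate differs between them has a preactivation of magnitude at most $4\lambda^{18}$ at $x$. By (P1), $(k,i)$ is the only such neuron. It follows that
$$g(x)-g(x')=\pm\beta_{k,i}(x)J_{k-1,0}(x)^\top a_{k,i}.$$
By (5) and (P3), the vector $w=a_{k,i}$ satisfies
$$\mathrm{dist}\Big(J_{k-1,0}(x)^\top w,\ \mathrm{span}\{\hat g(x)-\hat g(x')\}\Big)\le\lambda^{61}.\tag{7}$$

*Step 4: each switch costs order $NL$ nats.* Let $\mathcal C$ be the set of $w$ that satisfy (7) for some consecutive $x,x'$ with $s_r(J_{k-1,0}(x))\ge\lambda$. This set is determined by $(\tilde{\mathcal E},\mathcal F_k)$.

For one such pair, compose $J_{k-1,0}(x)^\top$ with the projection orthogonal to $\hat g(x)-\hat g(x')$. By interlacing, the result has $r-1$ singular values of at least $\lambda$. Thus (7) confines $r-1$ orthonormal coordinates of $w$ to $[-\lambda^{60},\lambda^{60}]$. Under the prior of $a_{k,i}$, the measure of $\mathcal C$ is therefore at most
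$$\lambda^{-22}(\sqrt N\lambda^{60})^{r-1}\le\lambda^N.$$
We conclude that
$$\begin{aligned}\mathbb I(\mathcal E;\tilde{\mathcal E})&\overset{(a)}\ge\sum_{k\le k_0}\mathbb I(A_k;\tilde{\mathcal E}\mid\mathcal F_k)\overset{(b)}\ge\sum_{k\le k_0}\sum_{i\le N}\mathbb I(a_{k,i};\tilde{\mathcal E},\mathcal F_k)\\&\overset{(c)}\ge N\sum_{k\le k_0}\Big(cNL\min\{1,\sqrt L/k\}-\ln2\Big)\overset{(d)}\ge cN^2LK_{\rm eff}(L),\end{aligned}$$
where $(a)$ follows from the chain rule and the independence of the probes from $(\mathcal E,\tilde{\mathcal E})$, $(b)$ from the independence of the rows, and $(c)$ from (4) and (6). For $(d)$, the terms $\min\{1,\sqrt L/k\}$ are nonincreasing and $k_0\ge c\min\{K,L\}$. ∎

The argument never identifies which pair of probes belongs to which neuron. The union over all pairs costs $O(L)$ nats, which is negligible next to the order $NL$ nats that the correct pair reveals.

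## 5 Upper Bounding the Rate by Merging Layers

A neuron that never switches is linear and can be absorbed into its neighbors. Serra et al. (2020) use this fact to compress trained networks. We merge whole blocks of layers and pass only a low-dimensional state from each block to the next. The low-dimensional states are what remove the last logarithmic dependence on $K$.

**Theorem 8 (rate-distortion upper bound).** *Under (1), for every $K\ge2$,*
$$\mathbb H_\epsilon(\mathcal E)\le CN^2LK_{\rm eff}(L).$$
*If $K\ge25NL$, then $\mathbb H_\epsilon(\mathcal E)=0$.*

**Proof.** We begin with the second claim. A hidden layer multiplies the norm of its input by $(\frac2N\sum_i\xi_i\gamma_i^2)^{1/2}$, for independent fair bits $\xi_i$ and standard normals $\gamma_i$. Let $R=\frac1N\sum_i\gamma_i^2$. By Jensen's inequality over the bits and Taylor's theorem, this factor has mean at most
$$\mathbb E\sqrt R\le\mathbb E\Big[1+\frac{R-1}2-\frac{(R-1)^2}8+\frac{(R-1)^3}{16}\Big]=1-\frac1{4N}+\frac1{2N^2}\le e^{-1/(8N)}.$$
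For $K\ge25NL$, this gives $\mathbb E|f(X)|\le\epsilon^3$. Lemma 2 then applies to a constant proxy with $\hat f=0$.

Now let $K<25NL$, so that $NK\le N^3\le\epsilon^{-3}$. Then $\lambda=\epsilon^{C_1}$ is admissible for $C_1=\max\{3,25/c_0\}$. Set $\delta=\lambda^{20}$. Draw an independent reference input $X^0\sim\mathcal N(0,I_N)$, and write $D_k^0$ and $J^0_{k,j}$ for the gates and Jacobians at $X^0$.

*Step 1: marking neurons.* Let
$$p_k=\min\big\{1,\sqrt L\,(1/k+L/N)\big\}.$$
If $p_k=1$, let $S_k$ contain all neurons of hidden layer $k$. Otherwise, for a large constant $C_2$, let
$$S_k=\big\{i:|z_{k,i}(X^0)|\le C_2p_k\sqrt{2/N}\,\|u_{k-1}(X^0)\|\big\}.$$
Given the earlier layers and $u_{k-1}(X^0)\ne0$, neurons are marked independently with probability at most $C_2p_k$. Since $Np_k\ge L^{3/2}$, Chernoff's bound shows that, except with probability $\epsilon^3$,
$$|S_k|\le2C_2Np_k\quad\text{for all }k<K.\tag{8}$$

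Suppose $p_k<1$, and let $v,v^0$ be the directions of $u_{k-1}(X),u_{k-1}(X^0)$. By Lemma 4 with $q=3L$ and Markov's inequality, $\|v-v^0\|\le Cp_k/\sqrt L$ except with probability $2\epsilon^6$. If an unmarked neuron has different gates at $X$ and $X^0$, then
$$\sqrt{N/2}\,|a_{k,i}^\top(v-v^0)|>C_2p_k.$$
For large enough $C_2$, this has conditional probability at most $\epsilon^6$. Thus, except with probability $3\epsilon^3$,
$$\text{every unmarked neuron has the same gate at }X\text{ and }X^0.\tag{9}$$

*Step 2: blocks and states.* Set $t_0=0$ and, recursively,
$$\pi_b=p_{t_{b-1}+1},\qquad\ell_b=\Big\lceil\min\big\{1/\pi_b,\sqrt{L/\pi_b}\big\}\Big\rceil,\qquad t_b=t_{b-1}+\ell_b.$$
Block $b$ consists of the layers $t_{b-1}<k\le t_b$, and the last block is cut off at $K$. Since $p_k\ge1/k$, we have $t_b+1\le2(t_{b-1}+1)$. Since $p_{2k}\ge p_k/2$, the values $p_k$ within block $b$, and also $\pi_{b+1}$, lie in $[\pi_b/2,\pi_b]$.

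Let $\mathcal V_0=\mathbb R^N$. For each block except the last, put $r_b=\min\{N,1+\lceil C_3NL/\ell_b\rceil\}$, and let $\mathcal V_b$ be the span of

- the leading $r_b$ left singular vectors of $J^0_{t_b,t_{b-1}}$, and
- the vectors $J^0_{t_b,j}e_i$ with $t_{b-1}<j\le t_b$ and $i\in S_j$.

For large enough $C_3$, Lemma 5 shows that, except with probability $\epsilon^3$,
$$\mathrm{dist}(J^0_{t_b,t_{b-1}}y,\mathcal V_b)\le\delta\|y\|\quad\text{for all such }b\text{ and all }y.\tag{10}$$
Let $V_b$ be a matrix whose columns are an orthonormal basis of $\mathcal V_b$.

*Step 3: the proxy.* With $\Sigma_k=I-2D^0_k$, every vector $z$ satisfies
$$\mathrm{ReLU}(z)=D_k^0z+\mathrm{ReLU}(\Sigma_kz).\tag{11}$$
The second term vanishes in the coordinates where $z$ agrees with the reference gates.

Within block $b$, introduce a vector of variables $w$ and, for each hidden layer $k$, a vector of variables $\rho_k$ supported on $S_k$. Define
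$$y_{t_{b-1}}=V_{b-1}w,\qquad y_k=D^0_kA_ky_{k-1}+\rho_k=J^0_{k,t_{b-1}}V_{b-1}w+\sum_{t_{b-1}<j\le k}J^0_{k,j}\rho_j.$$
Consider two kinds of linear forms in these variables.

- The *neuron forms* are the coordinates in $S_k$ of $\Sigma_kA_ky_{k-1}$.
- The *exit forms* are the coordinates of $V_b^\top y_{t_b}$. In the last block, the only exit form is $A_Ky_{K-1}$.

If the conclusion of Lemma 3 holds at $X^0$, all coefficients have magnitude at most $4\sqrt N/\lambda\le\lambda^{-2}$. The proxy records these coefficients rounded to the nearest multiple of $\delta$, together with the integers $|S_k|$ and $\dim\mathcal V_b$. If the coefficient bound or (8) fails, the proxy is a null symbol and $\hat f=0$.

Otherwise, the proxy determines $\hat f(x)$ as follows. Start with $w=x$. In each block, compute $\rho_k$ layer by layer by applying ReLU to the rounded neuron forms, which involve only earlier variables. The rounded exit forms give the next $w$, or finally $\hat f(x)$.

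*Step 4: rate.* Let $n_b=N\min\{1,\sqrt{L\pi_b}\}$, so that $n_b\le N\pi_b\ell_b\le2n_b$. By (8), block $b$ has at most $Cn_b$ marked neurons. The choice of $\ell_b$ gives $r_b\le Cn_b$, and hence $\dim\mathcal V_b\le Cn_b$. Also $n_1=N$ and $n_{b-1}\le2n_b$. Block $b$ therefore has at most $Cn_b^2$ coefficients, and
$$\sum_bn_b^2\le\sum_bN\pi_b\ell_bn_b\le CN^2\sum_{k\le2K}p_k\min\{1,\sqrt{Lp_k}\}.$$

For $k\le L^3$, we have $p_k\le2\min\{1,\sqrt L/k\}$. These terms sum to at most $CK_{\rm eff}(L)$. When $K\le L$, this follows from monotonicity of the terms. When $K>L$, it follows from $K_{\rm eff}(L)\ge c\sqrt L\ln L$. The remaining terms sum to at most
$$CL^{5/4}\sum_{L^3<k\le2K}\big(k^{-3/2}+(L/N)^{3/2}\big)\le C\big(L^{-1/4}+L^{15/4}N^{-1/2}\big)\le C.$$
Each coefficient takes at most $3\lambda^{-22}\le e^{CL}$ values. The recorded integers cost at most $2K\ln(N+1)\le N^2$ nats. Hence
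$$\mathbb I(\mathcal E;\tilde{\mathcal E})\le\mathbb H(\tilde{\mathcal E})\le CN^2LK_{\rm eff}(L).$$

*Step 5: distortion.* We work on the event where (8)–(10) hold, $\|X\|\in[\sqrt N/2,2\sqrt N]$, the conclusion of Lemma 3 holds at $X$ and $X^0$, and every hidden neuron has $|z_{k,i}(X)|\ge\lambda^5$. By (2) and the estimates above, this event fails with probability at most $C\epsilon^3\le\epsilon^2$. On it, $\|u_k(X)\|\le\lambda^{-2}$ for all $k<K$.

Run the computation of $\hat f(X)$. Inside a block, let $\tilde u_k$ be the value of $y_k$ at the computed variables. At the end of block $b$, let $\tilde u_{t_b}=V_bw$ for the newly computed $w$. Set $\tilde u_0=X$. We show by induction that $\|\tilde u_k-u_k(X)\|\le\lambda^{10}$ and that all computed variables have magnitude at most $\lambda^{-3}$.

Suppose this holds before layer $k$. A form has at most $NK\le1/\lambda$ variables, so rounding changes its value by at most $\delta\lambda^{-4}=\lambda^{16}$. In particular, the entries of $\rho_k$ are at most $8\lambda^{-2}+1\le\lambda^{-3}$.

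Since $4\lambda^{10}<\lambda^5$, the vector $A_k\tilde u_{k-1}$ has the same signs as $z_k(X)$. By (9) and (11), $y_k$ is within $\sqrt N\lambda^{16}$ of $D_k(X)A_k\tilde u_{k-1}$. If $k$ ends a block, projection onto $\mathcal V_b$ adds an error of at most $2\delta\lambda^{-2}$ by (10), and rounding the exit forms adds at most $\sqrt N\lambda^{16}$. In either case,
$$\tilde u_k=D_k(X)A_k\tilde u_{k-1}+\Delta_k,\qquad\|\Delta_k\|\le\lambda^{15}.$$
Consequently,
$$\|\tilde u_k-u_k(X)\|=\Big\|\sum_{j\le k}J_{k,j}(X)\Delta_j\Big\|\le K\sqrt N\lambda^{14}\le\lambda^{10}.$$
A newly computed $w$ has norm $\|\tilde u_k\|\le2\lambda^{-2}$, which completes the induction. Finally, $|\hat f(X)-f(X)|\le4\lambda^{10}+\lambda^{16}\le\epsilon$, and Lemma 2 bounds the distortion by $\epsilon$. ∎

## 6 Regret and Sample Complexity Bounds

### 6.1 Matching Bounds

We can now state the main result. The symbol $\asymp$ denotes equality up to absolute constant factors.

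**Theorem 9 (Gaussian network sample complexity and regret).** *There are absolute constants $c,C>0$ for which the following hold.*

1. *If $C\ln N\le L\le N^{1/8}/2$, $\epsilon\le\sigma^2\le\epsilon^{-1/2}$, and $2\le K\le cNL$, then*
$$\mathbb H_\epsilon(\mathcal E)\asymp N^2LK_{\rm eff}(L),\qquad T_\epsilon\asymp\frac{N^2LK_{\rm eff}(L)}\epsilon.$$
2. *If $N^C\le T\le\exp(N^{1/8})$, $T^{-1/2}\le\sigma^2\le T^{1/4}$, and $2\le K\le cN\ln T$, then*
$$\mathcal R(T)\asymp N^2\,K_{\rm eff}(\ln T)\,\ln T.$$

**Proof.** Doubling $L$ changes $K_{\rm eff}(L)$ by at most a constant factor. Part 1 thus follows from Theorems 1, 7, and 8.

For part 2, apply Theorem 1 with $\epsilon=1/T$ for the upper bound and with $\epsilon=T^{-1/2}$ for the lower bound. Both choices satisfy (1). For the latter, $\epsilon T\ge N^3\ge N^2LK_{\rm eff}(L)$, so the minimum in Theorem 1 has the stated order. ∎

Within this range of sample sizes, the parametric rate $KN^2\ln T$ is correct only once $\ln T$ reaches order $K^2$. While $\ln T\le K$, the regret instead has order $N^2(\ln T)^{3/2}\ln\ln T$. For example, with a large polynomial number of samples, teachers of depth $\ln N$ and depth $N$ are equally hard to learn, up to a constant factor.

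Both regimes also occur under the scaling of Jeon et al. With weight variance $1/N$ and unit noise, part 1 applies to all $K\le L/2$, since then $2^K\le\epsilon^{-1/2}$. Their bound of order $KN^2L/\epsilon$ cannot be improved when $K\le\sqrt L$, even in its logarithmic factor. At $K=\lfloor L/2\rfloor$, it is too large by a factor of order $\sqrt L/\ln L$.

### 6.2 The Cost of Treating Layers Separately

Jeon et al. derive their bounds from *multilayer proxies*. These are tuples $(\tilde{\mathcal E}_1,\dots,\tilde{\mathcal E}_K)$ for which the pairs $(A_k,\tilde{\mathcal E}_k)$ are independent across layers. Their rate is $\sum_k\mathbb I(A_k;\tilde{\mathcal E}_k)$. The following result is proved in Appendix B.

**Theorem 10 (multilayer proxy lower bound).** *Under (1), suppose that $L\ge C\ln N$ and $K\le cNL$. Every multilayer proxy with distortion at most $\epsilon$ satisfies $\mathbb I(A_k;\tilde{\mathcal E}_k)\ge cN^2L$ for every $k<K$.*

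Such proxies exceed the optimal rate by a factor of at least $cK/K_{\rm eff}(L)$. Only a small part of a deep layer matters, but which part depends on the other layers. A proxy that sees one layer at a time cannot make that selection.

## 7 Closing Remarks

We have determined the order of the rate-distortion function of a deep Gaussian ReLU network, and with it the sample complexity and regret of an optimal agent. The linear depth dependence of Jeon et al. is necessary up to depth $\sqrt{\ln(1/\epsilon)}$. Beyond that depth, it reflects the cost of compressing layers separately.

Our results concern networks without biases whose input dimension equals their width, and the lower bounds require a polynomially small tolerance. At coarser tolerances $\epsilon\ge1/N$ with unit noise, Theorem 8 and monotonicity still give $\mathbb H_\epsilon(\mathcal E)\le CN^2(\ln N)^{3/2}\ln\ln N$ at every depth. We have not determined the exact order there, or at tolerances below $\exp(-N^{1/8})$.

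## Appendix A. Proofs of the propagation lemmas

Let $A$ be a hidden layer with rows $a_i$. Fix $u\ne0$, and let $D$ be the diagonal matrix of gates $\mathbf 1\{a_i^\top u>0\}$. We use three known facts.

First, the gates are independent fair bits and are independent of the matrices $a_ia_i^\top$. This follows from the symmetry $a_i\mapsto-a_i$, as in Hanin and Nica (2020). We call it *sign symmetry*.

Second, for $n\ge r$, all singular values of an $n\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt n$ with probability at least $1-2e^{-t^2/2}$ (Vershynin, 2010).

Third, if nonzero $u,v$ are at angle $\theta$, the formula of Cho and Saul (2009) can be written as
$$\mathbb E\|\mathrm{ReLU}(Au)-\mathrm{ReLU}(Av)\|^2=\|u-v\|^2-\|u\|\|v\|\phi(\theta),\qquad\phi(\theta)=\frac2\pi\int_0^\theta t\sin t\,dt.\tag{12}$$
Let $\chi=\chi(u,v)=2\sin(\theta/2)$. The inequalities $t\ge2\sin(t/2)$, $\sin t\le t$, and $\theta\le\pi\chi/2$ give
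$$\chi^3/5\le\phi(\theta)\le\chi^3.\tag{13}$$

**Lemma 11 (single-layer moments).** *For a fixed vector $v$, consider any of the ratios*
$$\frac{\|\mathrm{ReLU}(Au)\|^2}{\|u\|^2},\qquad\frac{\|DAv\|^2}{\|v\|^2},\qquad\frac{\|\mathrm{ReLU}(Au)-\mathrm{ReLU}(Av)\|^2}{\|u-v\|^2}$$
*whose denominator is nonzero. Write it as $\mu Q$, where $\mu$ is its mean. Then $\mu=1$ for the first two ratios and $\mu\in[1/2,1]$ for the third. For $0\le t\le1$ and $1\le q\le\sqrt N$,*
$$\mathbb P(|Q-1|>t)\le2e^{-cNt^2},\qquad\mathbb E[Q^q]\le e^{Cq^2/N},\qquad\mathbb E[Q^{-q};Q\ge1/2]\le e^{Cq^2/N}.$$

**Proof.** The first two means follow from sign symmetry. The third follows from symmetry and the inequality
$$\tfrac12(s-t)^2\le(s_+-t_+)^2+(s_--t_-)^2\le(s-t)^2.$$
In each case, $Q$ is an average of $N$ iid nonnegative variables, each bounded by four times a squared standard normal. Bernstein's bound gives $\mathbb Ee^{s(Q-1)}\le e^{Cs^2/N}$ for $|s|\le cN$. This yields the tail bound and, since $Q^q\le e^{q(Q-1)}$, the positive moment.

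For the negative moment, Taylor's theorem gives, for all $y>0$,
$$y^{-q}\mathbf 1\{y\ge1/2\}\le1-q(y-1)+q^2(y-1)^2e^{6q|y-1|}.$$
We have $\mathbb E(Q-1)^4\le C/N^2$ and $\mathbb Ee^{12q|Q-1|}\le C$. By Cauchy–Schwarz, the right side has mean at most $1+Cq^2/N$ at $y=Q$. ∎

**Proof of Lemma 3.** The singular value bound gives $\|A_k\|\le4$ for all $k$, except with probability $Ke^{-cN}$.

Each of the other quantities, squared and divided by its initial value, is a product of at most $K$ factors $\mu Q$. Conditionally on earlier layers, each factor is as in Lemma 11. If two trajectories have merged or a relevant vector has vanished, we set subsequent factors $Q$ to $1$.

Except with probability $CNK^3e^{-cN}$, all these factors $Q$ are at least $1/2$. In that case, no $u_k(x)$ or $J_{k,j}(x)e_i$ vanishes. For any one product, iterated conditioning gives
$$\mathbb E\Big[\big(\textstyle\prod Q\big)^{\pm100};\ \text{all }Q\ge1/2\Big]\le e^{CK/N}\le1/\lambda,$$
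provided that $c_0$ is small. So the probability that all factors are at least $1/2$ and $\prod Q\notin[\lambda^2,\lambda^{-2}]$ is at most $2\lambda^{199}$. There are at most $3NK^2\le\lambda^{-3}$ products. A union bound and the values of $\mu$ give the result. ∎

**Proof of Lemma 4.** Apply one layer to unit vectors at distance $\chi>0$. Let $Q_1,Q_2$ be the squared norms of their images, and let $\chi^2\mu Q_0$ be the squared distance between the images. By (3), the new distance between directions satisfies
$$\chi'^2=\frac{\chi^2\mu Q_0-(\sqrt{Q_1}-\sqrt{Q_2})^2}{\sqrt{Q_1Q_2}}.\tag{14}$$
By (12) and (13), $1-\chi\le\mu\le e^{-\chi/5}$. If $\chi=0$, the directions stay equal.

*Part 1.* Let $G_k$ be the event that $Q_1,Q_2\ge1/2$ in each of the first $k$ layers, and let $G=G_{K-1}$. Lemma 11 bounds the probability of its complement. By (14), Hölder's inequality with exponents $2,4,4$, and Lemma 11,
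$$\mathbb E[\chi'^{2q};Q_1,Q_2\ge1/2]\le e^{Cq^2/N}\psi(\chi^{2q}),\qquad\psi(y)=y\exp(-qy^{1/(2q)}/5).$$
At $y=\chi^{2q}$, we have $\psi'(y)=e^{-q\chi/5}(1-\chi/10)$. This decreases for $\chi\in[0,2]$, so $\psi$ is concave on the relevant interval.

Let $m_k=\mathbb E[\chi_k^{2q};G_k]^{1/(2q)}$. Jensen's inequality gives $m_{k+1}\le m_ke^{-m_k/10+\alpha}$ with $\alpha=Cq/N\le1$. Therefore
$$\frac1{m_{k+1}}\ge e^{-\alpha}\Big(\frac1{m_k}+\frac1{10}\Big).$$
Since $m_0\le2$, iteration gives $1/m_k\ge\frac1{10}\sum_{j=1}^{k+1}e^{-\alpha j}\ge c\min\{k+1,1/\alpha\}$, as required.

*Part 2.* Initially $\chi_0\ge1/2$, except with probability $e^{-cN}$. Let $t=c_1L^{-3}$ for a small constant $c_1$. In the first $\min\{\lfloor L\rfloor,K-1\}$ layers, all of $Q_0,Q_1,Q_2$ are within $t$ of $1$, except with probability $6Le^{-cN/L^6}\le6Le^{-cL^2}$. The two failure probabilities sum to at most $\epsilon$.

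On the remaining event, (14) gives $\chi'^2\ge\chi^2\mu-Ct$. The quantity $\chi^2\mu=\chi^2-\phi(\theta)$ increases with $\theta$, because its derivative is $2(1-\theta/\pi)\sin\theta$. Hence, if $\chi\ge1/n$ with $2\le n\le L+2$, then
$$\chi'^2\ge\frac1{n^2}-\frac1{n^3}-Ct\ge\frac1{(n+1)^2}+\frac1{9n^3}-Ct\ge\frac1{(n+1)^2},$$
provided that $c_1$ is small. Induction gives the claim. ∎

**Proof of Lemma 5.** For part 1, let $V$ have $r=\lceil N/8\rceil$ orthonormal columns. By sign symmetry, $DAV$ has the singular values of an $n\times r$ matrix with independent $\mathcal N(0,2/N)$ entries, where $n\sim\mathrm{Binomial}(N,1/2)$. Except with probability $e^{-cN}$, we have $n\ge N/3$ and
$$s_r(DAV)\ge\sqrt{2/N}\,\big(\sqrt{N/3}-\sqrt r-\sqrt N/10\big)\ge1/10.$$
On this event, $\mathrm{ReLU}(Au)$ is also nonzero. Apply this successively to the images of a fixed $r$-dimensional subspace.

For part 2, let $V$ be any matrix with $r$ columns. The Cauchy–Binet formula and sign symmetry give
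$$\mathbb E\det\big((DAV)^\top DAV\big)=\binom Nr2^{-r}r!\Big(\frac2N\Big)^r\det(V^\top V)\le e^{-r(r-1)/(2N)}\det(V^\top V).$$
The upper bound also holds when $u=0$, since then $D=0$. Iterate over $\ell$ layers, starting from each choice of $r$ columns of the identity. For $J=J_{j+\ell,j}(x)$, the sum of the principal $r\times r$ minors of $J^\top J$ thus has mean at most $N^re^{-\ell r(r-1)/(2N)}$. This sum is at least $s_r(J)^{2r}$, and Markov's inequality gives the result. ∎

## Appendix B. Proof of the multilayer proxy lower bound

Let $\lambda=\epsilon^{1/1000}$, which is admissible, and fix $k<K$. Draw $A_k'$ from the conditional law of $A_k$ given $\tilde{\mathcal E}_k$, using fresh randomness. Let $f'$ be the network with $A_k$ replaced by $A_k'$. Because the proxy is multilayer, $(f',\tilde{\mathcal E})$ has the same law as $(f,\tilde{\mathcal E})$, and $(A_k,A_k')$ is independent of the other layers. By Lemma 2,
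$$\mathbb P\big(|f(X)-f'(X)|>2\lambda^{125}\big)\le C\lambda^{125}.\tag{15}$$

We first transfer this closeness back to layer $k$. Let $u=u_{k-1}(X)$, $v=\mathrm{ReLU}(A_ku)$, and $v'=\mathrm{ReLU}(A_k'u)$. Both $v$ and $v'$ are nonzero, except with probability $2K2^{-N}$. If they differ, the later hidden layers multiply their squared distance by a product $\prod_l\mu_lQ_l$ of factors from Lemma 11.

Let $\chi_l$ be the distance between the directions of the two vectors entering layer $l$. By (3), (12), and (13),
$$\mu_l\ge\max\{1/2,1-\chi_l\}\ge e^{-2\chi_l}.$$
Lemma 4, applied to the later layers with $q=1$, gives $\mathbb E[\sum_l\chi_l;G]\le C(\ln K+K/N)$. For suitable constants in the hypotheses, Markov's inequality then gives $\prod_l\mu_l\ge\lambda$ with probability at least $0.99$.

As in the proof of Lemma 3, $\prod_lQ_l\ge\lambda^2$ except with probability $\lambda^{100}$. The output layer multiplies the distance by at least $\lambda$, except with probability $\sqrt N\lambda$. On these events, $|f(X)-f'(X)|\ge\lambda^3\|v-v'\|$. Together with (15), this shows that
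$$\mathbb P\big(\|v-v'\|\le\lambda^{121}\big)\ge0.98.\tag{16}$$

We now pass to individual weights. Fix $i,j$, let $a,a'$ be the $i$th rows of $A_k,A_k'$, and write $u^{(j)}$ for the $j$th coordinate of $u$. By symmetry, Lemma 3, and (2), the event $\{u^{(j)}>0,\ a^\top u>\lambda^5\}$ has probability at least $0.24$. When it occurs together with the event in (16), neuron $i$ is on in both networks, so
$$|(a-a')^\top u|\le\lambda^{121}.$$

For $k\ge2$, condition on $a$, $a'$, $u_{k-2}(X)$, and the other coordinates of $u$. Whenever $\|u_{k-2}(X)\|\ge\lambda\sqrt N/2$, the law of $u^{(j)}$ has density at most $1/\lambda$ on $(0,\infty)$. For $k=1$, the same density bound holds because $u=X$. Therefore
$$\mathbb P\big(u^{(j)}>0,\ |(a-a')^\top u|<\lambda^2|a_j-a_j'|\big)\le3\lambda.$$
Combining these bounds gives $\mathbb P(|a_j-a_j'|\le\lambda^{119})\ge1/5$. An interval of radius $\lambda^{119}$ has prior probability at most $\lambda^{118}$. It follows that
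$$\mathbb I(A_k;\tilde{\mathcal E}_k)\overset{(a)}\ge\sum_{i,j}\mathbb I\big((A_k)_{ij};(A'_k)_{ij}\big)\overset{(b)}\ge N^2\Big(\frac{118}5\ln\frac1\lambda-\ln2\Big)\ge cN^2L,$$
where $(a)$ follows from the independence of the entries and data processing, and $(b)$ follows from (4). ∎
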